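# Exact Stability Conditions for Approximate Dynamic Programming with Recursive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batista (2021) shows that fitted value function iteration is geometrically stable in convex or concave dynamic programs if the approximation operator is isotone, has the same curvature as the program, and satisfies a boundary condition. This paper replaces these hypotheses by an exact criterion. We attach to an arbitrary operator a modulus, its Lipschitz constant in Thompson's metric. If the operator is applied separately in each of two or more discrete regimes, the algorithm is stable for every program if and only if the modulus is at most one, and the modulus is then the worst-case rate of convergence. With a single regime the condition remains sufficient, and it is necessary for isotone, homogeneous, and interpolating operators. For schemes that commute with changes of origin and scale and are truncated to constant bounds, the criterion becomes a threshold on the Lebesgue constant. Finally, shape preservation does not ensure stability: every differentiable, monotonicity-preserving interpolation scheme that reproduces affine functions has a spurious fixed point in an elementary exit problem.

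## 1 Introduction

Recursive preferences allow economists to separate attitudes toward risk, ambiguity, and intertemporal substitution. The specification of Epstein and Zin (1989), for instance, underlies the long-run risk model of Bansal and Yaron (2004). Such models are usually solved numerically, and Pohl, Schmedders, and Wilms (2018) show that local approximations can distort their predictions. This makes a case for global methods such as fitted value function iteration, which alternates between a Bellman operator $T$ and a function approximation operator $A$.

With recursive preferences, $T$ need not be a contraction in the supremum norm. Ren and Stachurski (2018, 2021) use convexity or concavity instead. Within their framework, Batista (2021, theorem 3) proves that $A\circ T$ is geometrically stable when $A$ is isotone, has the same curvature as $T$, and satisfies a boundary condition. That theorem gives no explicit rate and is silent about operators that violate its hypotheses. In particular, Batista leaves open whether shape preservation is enough for stability.

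This paper gives a necessary and sufficient condition. Each program has a *margin*, the slack in its strict boundary inequality. For every operator $A$ and every level $\epsilon$ we define a modulus $L_\epsilon(A)$. Theorem 1 shows that $L_\epsilon(A)\le 1$ implies stability for all programs with margin above $\epsilon$. If the state includes a discrete regime with at least two values, or if $A$ is isotone, the condition is also necessary, and when it holds $L_\epsilon(A)$ is exactly the worst-case rate. No continuity, linearity, or curvature is required of $A$. As a consequence, Batista's boundary condition can be dropped, and his curvature condition can be replaced by a weaker one that is necessary. For a single regime and $\epsilon=0$, theorem 2 extends necessity to homogeneous and to interpolating operators. An example shows that it does not extend to all operators.

We then turn to schemes used in practice. Theorem 3 covers every scheme that commutes with changes of origin and scale, truncated to constant bounds. This includes the seven schemes in Batista's experiment. The criterion reduces to a threshold on the scheme's supremum-norm Lipschitz constant, even though $T$ may be strongly expansive in that norm. Theorem 4 answers the question about shape preservation in the negative. For monotone cubic interpolation on a uniform grid, however fine, a spurious solution can appear at every discount factor in $[27/31,1)$.

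For additively separable rewards, Gordon (1995), Tsitsiklis and Van Roy (1996), and Stachurski (2008) obtain stability by controlling expansion in the supremum norm. Gordon also shows that an approximator which exaggerates differences can be defeated by a suitably built Markov process, and the idea of our converse descends from his. Hutter, Yang-Zhao, and Majeed (2019) and Perdomo et al. (2022) give exact conditions for policy evaluation with linear features. Among recent papers on noncontractive programs, Peng and Stachurski (2025) and Peng, Stachurski, and Yang (2026) extend the theory of optimality and exact iteration, while Stachurski and Zhang (2026) use changes of variable to improve numerical accuracy. The metric we use is due to Thompson (1963). Its contraction properties under concave maps are classical (see Lemmens and Nussbaum, 2012), and Marinacci and Montrucchio (2010) apply them to recursive utility. Our sufficiency argument adapts that technique. To the best of our knowledge, the converses for this class of programs, the exact rate, the threshold in theorem 3, and theorem 4 are new.

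Section 2 collects notation and a lemma on rates. Section 3 describes the model. Section 4 proves the stability criteria, section 5 applies them to particular techniques, and section 6 concludes.

## 2 Preliminaries

For a metric space $X$, let $bcX$ denote the bounded continuous real functions on $X$, with supremum norm $\|\cdot\|$. Inequalities between functions are pointwise, and $f\ll g$ means $\inf(g-f)>0$. An operator is *isotone* if it preserves $\le$.

**Definition (Geometric Stability and Rate).** A self-map $F$ of a set of bounded functions is *geometrically stable* if it has a unique fixed point $\hat v$ and there are $\lambda\in(0,1)$ and $K$ with $\|F^nv-\hat v\|\le K\lambda^n$ for all $n$ and $v$. Its *rate* $\rho(F)$ is the infimum of such $\lambda$.

**Definition (Thompson Distance).** For bounded $f,g\ge0$, let
$$d(f,g)=\inf\{s\ge0: e^{-s}f\le g\le e^{s}f\}\in[0,\infty].$$

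This distance is symmetric and satisfies the triangle inequality. If $f,g\gg0$, then $d(f,g)=\|\log f-\log g\|$. If $0\le f,g\le W$, then $\|f-g\|\le W\,d(f,g)$.

We use the following consequence of Rademacher's theorem, obtained by applying Fubini's theorem to nearby parallel segments.

**(R)** If $\Psi$ is Lipschitz on an open convex subset of $\mathbb R^n$ and $\Psi(t+e)-\Psi(t)>c$, then $\nabla\Psi\cdot e>c$ at some point where $\Psi$ is differentiable.

The next lemma is a standard invariant cone argument.

**Lemma 1.** *Let $F$ be geometrically stable. Let $s$ be a Lipschitz map from its domain onto a neighborhood $\Omega$ of $0$ in $\mathbb R$ or $\mathbb R^2$, and suppose that $s\circ F=G\circ s$ for some $G:\Omega\to\Omega$ with $G(0)=0$. If $G$ is differentiable at $0$, with a Jacobian $J$ that is diagonalizable over $\mathbb R$ and has spectral radius $\mu$, then $\rho(F)\ge\mu$.*

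*Proof.* Suppose that $\rho(F)<\lambda<\min\{\mu,1\}$. Iterating from a point where $s=0$ shows that $s$ vanishes at the fixed point of $F$. Hence $|G^n(\xi)|\le K\lambda^n$ on $\Omega$ for some $K$.

Use the maximum norm in coordinates where $J$ is diagonal and its first entry has absolute value $\mu$. Choose $\delta>0$ with $\mu-\delta>\lambda$. If there is a second entry of absolute value $\mu'<\mu$, require also that $\mu'+\delta\le\mu-\delta$. Let $U\subset\Omega$ be a ball around $0$ on which $|G(\xi)-J\xi|\le\delta|\xi|$. Each $G^n$ is continuous at $0$ and $G^n\to0$ uniformly. Therefore the whole orbit of a small $\xi\neq0$ on the first axis stays in $U$.

If all diagonal entries have absolute value $\mu$, then $|G(\zeta)|\ge(\mu-\delta)|\zeta|$ on $U$. Otherwise, every $\zeta\in U$ with $|\zeta_2|\le|\zeta_1|$ satisfies
$$|G_1(\zeta)|\ge(\mu-\delta)|\zeta|\ge(\mu'+\delta)|\zeta|\ge|G_2(\zeta)|.$$
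In both cases $|G^n(\xi)|\ge(\mu-\delta)^n|\xi|$ for all $n$, a contradiction. $\square$

## 3 Abstract MDP Model

The state is $\omega=(x,z)\in X\times Z$, where $X$ is a metric space and $Z$ is a finite set of *regimes*. Batista's setting is $|Z|=1$. Fix $w_1\ll w_2$ in $bcX$. Let $\mathcal C$ be the continuous functions on $X$ lying between $w_1$ and $w_2$. Let $\mathcal V$ be the Borel functions on $X\times Z$ between the same bounds, and let $\mathcal C^Z$ be the continuous ones.

A program consists of a metric space of actions, a feasible correspondence $\Gamma$, and an aggregator $H(\omega,a,v)$, subject to the following conditions.

(A1) $\Gamma$ is continuous, with nonempty compact values.

(A2) $H(\cdot,\cdot,v)$ is Borel for $v\in\mathcal V$ and continuous for $v\in\mathcal C^Z$.

(A3) $H(\omega,a,\cdot)$ is isotone on $\mathcal V$.

(A4) $w_1(x)\le H(\omega,a,v)\le w_2(x)$.

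**Definition (Convex and Concave Programs).** A *convex program* is a maximization problem in which $H$ is convex in $v$ and the *margin*
$$m=\inf\{w_2(x)-H(\omega,a,w_2)\}$$
is positive. A *concave program* is a minimization problem in which $H$ is concave in $v$ and the margin
$$m=\inf\{H(\omega,a,w_1)-w_1(x)\}$$
is positive. Both infima run over feasible pairs $(\omega,a)$.

The Bellman operator $T$ optimizes $H(\omega,a,v)$ over $a\in\Gamma(\omega)$. A feasible Borel policy $\sigma$ has the operator $T_\sigma v(\omega)=H(\omega,\sigma(\omega),v)$, and it is $v$-greedy if $T_\sigma v=Tv$. Ren and Stachurski (2018, 2021), using a theorem of Du (1990), show that $T$ maps $\mathcal C^Z$ to itself, that its unique fixed point is the value function $v^*$, and that each $T_\sigma$ has a unique fixed point $v_\sigma\in\mathcal V$.

An *approximation operator* is any map $A:\mathcal C\to\mathcal C$. As is usual with a discrete state variable, it is applied separately to each function $v(\cdot,z)$. The fitted Bellman operator is $\hat T=A\circ T$ on $\mathcal C^Z$.

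### Normalization

Replace each function $f$ by $f-w_1$ in a concave program and by $w_2-f$ in a convex program, and transform $H$ and $A$ accordingly. In both cases the result is a concave program with the same margin and with bounds $0$ and $w=w_2-w_1$. Stability and rates are unchanged. *We work in these coordinates unless stated otherwise*, so each result covers both maximization and minimization.

Let $W=\|w\|$ and fix $0\le\epsilon<\inf w$. Let $\mathcal P_\epsilon$ be the class of programs on $X\times Z$ with the given bounds and margin $m>\epsilon$. Thus $\mathcal P_0$ contains every program. Put
$$\mathcal U=\{f\in bcX:0\ll f\le w-\epsilon\},\qquad Sv=Tv-\epsilon,\qquad Bf=A(f+\epsilon).$$
For a program in $\mathcal P_\epsilon$ and $v\in\mathcal C^Z$, each $Sv(\cdot,z)$ belongs to $\mathcal U$, and $\hat T=B\circ S$.

**Lemma 2.** *For a program in $\mathcal P_\epsilon$, let $\gamma=(W-m)/(W-\epsilon)\in[0,1)$. Then $d(Sv,Sv')\le\gamma\,d(v,v')$ whenever $v,v'\in\mathcal C^Z$ and $d(v,v')<\infty$. The same holds for $T_\sigma-\epsilon$ on $\mathcal V$.*

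*Proof.* Fix a feasible pair and let $I(v)=H(\omega,a,v)-\epsilon$. Since $m-\epsilon\le I\le W-\epsilon$, we have $I(0)\ge(1-\gamma)I(v')$. Let $t=e^{-d(v,v')}$, so that $v\ge tv'$. Then
$$I(v)\ge tI(v')+(1-t)I(0)\ge(1-\gamma+\gamma t)I(v')\ge t^{\gamma}I(v').$$
The first inequality uses isotonicity and concavity. The last is the inequality between arithmetic and geometric means. Now optimize over $a$, or set $a=\sigma(\omega)$, and exchange $v$ and $v'$. $\square$

For the converses, a small class of programs is enough.

**Definition (Stopping Problem).** A *stopping problem* is a program with
$$Sv=\min\{w-\epsilon,\ r+b_1v(\omega_1)+b_2v(\omega_2)\},$$
where $\omega_1,\omega_2$ are states and $r\gg0$, $b_1\ge0$, $b_2\ge0$ belong to $bc(X\times Z)$.

Formally there is one action, and the choice to stop is part of the aggregator $H=S+\epsilon$. This aggregator is concave and satisfies (A2)–(A4), and $S0\gg0$. Hence every stopping problem belongs to $\mathcal P_\epsilon$.

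**Lemma 3.** *Let $f,g\in\mathcal U$, $y\in X$, $p\ge0$, and $q>p\,e^{d(f,g)}$.*

*(i) If $Z=\{1,2\}$, there is a stopping problem such that $Sv=(f,g)$ whenever $v(y,\cdot)=(p,q)$, and $Sv=(g,f)$ whenever $v(y,\cdot)=(q,p)$.*

*(ii) If $|Z|=1$ and $f\le g$, there is a stopping problem such that $Sv=f$ whenever $v(y)=p$, and $Sv=g$ whenever $v(y)=q$.*

*Proof.* Let
$$r=\frac{q\min\{f,g\}-p\max\{f,g\}}{q-p}.$$
Since $\max\{f,g\}\le e^{d(f,g)}\min\{f,g\}$, we have $r\gg0$. For (i), write $\bar z$ for the regime other than $z$ and set
$$Sv(\cdot,z)=\min\left\{w-\epsilon,\ r+\frac{(g-f)^+\,v(y,z)+(f-g)^+\,v(y,\bar z)}{q-p}\right\}.$$
If $v(y,z)=p$ and $v(y,\bar z)=q$, the second entry equals $\min\{f,g\}+(f-g)^+=f$. With $p$ and $q$ exchanged, it equals $g$. In (ii) we have $(f-g)^+=0$, so the same formula makes sense with one regime. $\square$

## 4 Stability of Value Function Iteration with Function Approximation

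We first give the criterion for an arbitrary operator. We then examine the case of a single regime, and finally evaluate the criterion for a class of schemes that includes the common ones.

**Definition (Modulus).** The modulus of $A$ at level $\epsilon$ is
$$L_\epsilon(A)=\sup_{f\ne g\in\mathcal U}\frac{d\big(A(f+\epsilon),A(g+\epsilon)\big)}{d(f,g)}\in[0,\infty].$$

**Theorem 1.** *Let $A:\mathcal C\to\mathcal C$ be any map, and let $L=L_\epsilon(A)$.*

*(a) If $L\le1$, then $\hat T$ is geometrically stable for every program in $\mathcal P_\epsilon$. With $\gamma$ as in lemma 2, its fixed point $\hat v$ satisfies*
$$\|\hat T^nv-\hat v\|\le\frac{W}{1-\gamma}\,(\gamma L)^n\qquad(n\ge1,\ v\in\mathcal C^Z).$$

*For (b) and (c), suppose that $|Z|\ge2$ or that $A$ is isotone.*

*(b) If $L>1$, then $\hat T$ has two distinct fixed points for some stopping problem in $\mathcal P_\epsilon$.*

*(c) If $L\le1$, then $\sup_{\mathcal P_\epsilon}\rho(\hat T)=L$.*

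*Proof.* Step 1: part (a).

Let $\mathcal K$ be the continuous functions on $X\times Z$ between $m-\epsilon$ and $w-\epsilon$. Taking logarithms shows that $(\mathcal K,d)$ is complete, with diameter at most $-\log(1-\gamma)\le\gamma/(1-\gamma)$. The operator $S$ takes its values in $\mathcal K$. By lemma 2, $SB$ is a contraction of $\mathcal K$ with factor $\gamma L<1$.

Let $f^*$ be its fixed point. Then $\hat v=Bf^*$ is a fixed point of $\hat T$. Since $\hat T^nv=B(SB)^{n-1}Sv$,
$$\|\hat T^nv-\hat v\|\le WL(\gamma L)^{n-1}d(Sv,f^*)\le\frac{W}{1-\gamma}(\gamma L)^n.$$
This bound also gives uniqueness.

Step 2: part (b).

Here and below, the case $|Z|>2$ reduces to $Z=\{1,2\}$ by giving each extra regime the aggregator of regime 2.

If $L>1$, there are $f,g\in\mathcal U$ and $y\in X$ such that $p=Bf(y)$ and $q=Bg(y)$ satisfy $q>p\,e^{d(f,g)}$. For the program of lemma 3(i), both $(Bf,Bg)$ and $(Bg,Bf)$ are fixed points of $\hat T$. They differ at $y$.

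If $|Z|=1$ and $A$ is isotone, replace $g$ by $\max\{f,g\}$. This does not decrease $Bg(y)$ and does not increase $d(f,g)$. Lemma 3(ii) then gives the fixed points $Bf$ and $Bg$.

Step 3: a nearly extremal direction for part (c).

Step 1 gives $\rho(\hat T)\le L$, which settles the case $L=0$. Otherwise fix $0<\ell<L$. Since $L$ is finite, the functions $Bf$, $f\in\mathcal U$, all have the same zero set. Choose $f,g\in\mathcal U$ and a point $y$ outside this set with
$$\log Bg(y)-\log Bf(y)>\ell D,\qquad D=d(f,g).$$
If $A$ is isotone, we may take $f\le g$ as in step 2. Multiplying $f$ and $g$ by a constant slightly below one preserves the inequality, so we may also assume $f,g\ll w-\epsilon$. Let $k=D^{-1}\log(g/f)$, so that $|k|\le1$.

Step 4.1 (Two regimes): the lower bound in (c).

Let $k_1=(1+k)/2$ and $k_2=(1-k)/2$. These functions are nonnegative and sum to one. The function
$$\Psi(t_1,t_2)=\log B\big(fe^{t_1k_1+t_2k_2}\big)(y)$$
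is Lipschitz on the open convex set where $fe^{t_1k_1+t_2k_2}\ll w-\epsilon$, and $\Psi(D,-D)-\Psi(0,0)>\ell D$. By (R), it is differentiable at some $t$ with a gradient $(\alpha_1,\alpha_2)$ satisfying $\alpha_1-\alpha_2>\ell$.

Let $u=fe^{t_1k_1+t_2k_2}$ and $p=Bu(y)>0$. We have $p<w(y)$, since otherwise $t$ would maximize $\Psi$ and the gradient would vanish. Hence the range of the map $s=(s_1,s_2)$, where $s_z(v)=v(y,z)/p-1$, is a neighborhood of $0$. For $\kappa\in(0,1)$, define
$$\begin{aligned}
Sv(\cdot,1)&=\min\{w-\epsilon,\ u\,[1+\kappa k_1s_1(v)+\kappa k_2s_2(v)]\},\\
Sv(\cdot,2)&=\min\{w-\epsilon,\ u\,[1+\kappa k_1s_2(v)+\kappa k_2s_1(v)]\}.
\end{aligned}$$
This is a stopping problem with $r=(1-\kappa)u$. Since $Sv$ depends only on $s(v)$, we can write $s\circ\hat T=G\circ s$, and $G(0)=0$.

For small $s$, the minima are attained by their second entries. Moreover,
$$\log(1+\kappa k_1s_1+\kappa k_2s_2)=\kappa k_1s_1+\kappa k_2s_2+O(|s|^2)$$
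uniformly on $X$. Because $B$ is Lipschitz for $d$, it follows that $G$ is differentiable at $0$, with Jacobian
$$\kappa\begin{pmatrix}\alpha_1&\alpha_2\\ \alpha_2&\alpha_1\end{pmatrix}.$$
This matrix is symmetric and has the eigenvalue $\kappa(\alpha_1-\alpha_2)>\kappa\ell$. Lemma 1 gives $\rho(\hat T)\ge\kappa\ell$. Let $\kappa\uparrow1$ and $\ell\uparrow L$.

Step 4.2 (One regime, $A$ isotone): the lower bound in (c).

Now $0\le k\le1$. By (R), the function $t\mapsto\log B(fe^{tk})(y)$ has a derivative $\alpha>\ell$ at some $t$ with $u=fe^{tk}\ll w-\epsilon$. Let $p=Bu(y)$ and $s(v)=v(y)/p-1$, and set
$$Sv=\min\{w-\epsilon,\ u[1+\kappa k\,s(v)]\}.$$
This is a stopping problem with $r=(1-\kappa k)u$. The argument of step 4.1 applies, with $G'(0)=\kappa\alpha$. $\square$

For isotone operators, the criterion takes a simple form.

**Corollary 1.** *Let $A$ be isotone and let $Z$ be arbitrary. In the original coordinates, $\hat T$ is geometrically stable for every convex program if and only if*
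$$A\big(tf+(1-t)w_2\big)\le tAf+(1-t)w_2\qquad(f\in\mathcal C,\ f\ll w_2,\ 0<t<1).$$
*It is geometrically stable for every concave program if and only if*
$$A\big(tf+(1-t)w_1\big)\ge tAf+(1-t)w_1\qquad(f\in\mathcal C,\ f\gg w_1,\ 0<t<1).$$

*Proof.* After normalization, both conditions read $A(tf)\ge tAf$ for $f\gg0$. For isotone maps this is known to be equivalent to $L_0(A)\le1$ (Lemmens and Nussbaum, 2012). Indeed, it turns $g\ge tf$ into $Ag\ge tAf$, and the converse follows from $d(tf,f)=-\log t$. Apply theorem 1 with $\epsilon=0$. $\square$

**Remark.** *A convex $A$ satisfies the first inequality because $Aw_2\le w_2$, and a concave $A$ satisfies the second because $Aw_1\ge w_1$. Corollary 1 therefore contains theorem 3 of Batista (2021) and shows that its boundary condition is unnecessary.*

**Example (Medians and isotonic regression).** Let $X$ be a compact interval and let the bounds be constant. Smooth the values at the nodes by a running median of three or by isotonic regression, and then interpolate linearly. These operators are neither convex nor concave. They are isotone and satisfy both conditions of corollary 1 with equality, so they are stable for every program.

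**Example (Signed geometric weights).** For $f\gg0$, let $Af=\min\{w,\prod_j f(x_j)^{b_j}\}$, where the functions $b_j$ are continuous and $\sum_j|b_j|\le1$. Then $L_0(A)\le1$. Negative weights are allowed, so stability does not require isotonicity.

The usual contraction estimates now provide error bounds.

**Corollary 2.** *Under the hypothesis of theorem 1(a), every $\hat v$-greedy policy $\sigma$ satisfies*
$$d(\hat v,v^*)\le\frac{d(Av^*,v^*)}{1-\gamma L},\qquad d(v_\sigma,v^*)\le\frac{2(W-m)}{m}\,d(\hat v,v^*),$$
*provided that $d(Av^*,v^*)<\infty$.*

*Proof.* Since $\hat Tv^*=Av^*$, we have $d(\hat v,v^*)\le L\,d(S\hat v,Sv^*)+d(Av^*,v^*)<\infty$. Lemma 2 gives the first bound. For the second, apply lemma 2 with $\epsilon=0$, where the factor is $\gamma_0=1-m/W$. Using $T_\sigma\hat v=T\hat v$,
$$\begin{aligned}
d(v_\sigma,v^*)&\le d(T_\sigma v_\sigma,T_\sigma v^*)+d(T_\sigma v^*,T_\sigma\hat v)+d(T\hat v,Tv^*)\\
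&\le\gamma_0\,d(v_\sigma,v^*)+2\gamma_0\,d(\hat v,v^*).
\end{aligned}$$
The left side is finite because $v_\sigma$ and $v^*$ take values in $[m,W]$. $\square$

We now ask what remains of necessity when there is one regime and $A$ need not be isotone.

**Definition (Homogeneous and Interpolating Operators).** $A$ is *homogeneous* if $A(tf)=tAf$ for $f\gg0$ and $0<t<1$. It is *interpolating* if there are distinct nodes $x_1,\dots,x_n$ such that $Af$ depends only on the values of $f$ at the nodes and agrees with $f$ there.

**Theorem 2.** *Let $|Z|=1$. If $\hat T$ is geometrically stable for every program in $\mathcal P_0$, then $L_0(A)\le2$. If $A$ is homogeneous or interpolating, then $\hat T$ is geometrically stable for every program in $\mathcal P_0$ if and only if $L_0(A)\le1$.*

*Proof.* Sufficiency is theorem 1(a). Assume stability for every program.

Step 1: $d(Af,Ag)\le d(f,g)$ whenever $0\ll f\le g$.

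Let $M=e^{d(f,g)}$. If $Ag(y)>M\,Af(y)$ for some $y$, lemma 3(ii) produces two fixed points. If $Af(y)>M\,Ag(y)$, apply the lemma with $p=Ag(y)$ and $q=Af(y)$. Then $\hat T$ exchanges the distinct functions $Af$ and $Ag$. Both outcomes contradict stability.

Comparing arbitrary $f,g\gg0$ with $\max\{f,g\}$ now gives $L_0(A)\le2$.

Step 2 (Homogeneous case): $L_0(A)\le1$.

Given $f,g\gg0$, let $t=e^{-d(f,g)}$. Then $tf\le g\le t^{-2}(tf)$. Step 1 gives $Ag\le t^{-2}A(tf)=t^{-1}Af$. Exchange $f$ and $g$.

Step 3 (Interpolating case): $L_0(A)\le1$.

Choose continuous $e_i:X\to[0,1]$ with disjoint supports and $e_i(x_i)=1$. For $\xi\in(-\infty,0]^n$, let $f_\xi=w\exp(\sum_i\xi_ie_i)$. Every $f\in\mathcal U$ agrees at the nodes with some $f_\xi$, and $d(f_\xi,f_{\xi'})=\max_i|\xi_i-\xi_i'|$.

Suppose that $L_0(A)>1$. Then, for some $y$, the function $\Psi(\xi)=\log Af_\xi(y)$ is finite and $2$-Lipschitz, but not $1$-Lipschitz, in the maximum norm. By (R), at some interior point $\xi$ it has a gradient $\alpha$ with $P+N>1$, where $P=\sum_i\alpha_i^+$ and $N=\sum_i\alpha_i^-$. Raising together the coordinates with $\alpha_i>0$ and applying step 1 shows that $P\le1$. Hence $\alpha_j<0$ for some $j$. In particular $y\ne x_j$, since interpolation would force $\alpha_j=1$.

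Let $u=f_\xi$ and $p=Au(y)$. As before, $0<p<w(y)$. Put
$$k_1=\sum_{\alpha_i>0}e_i,\qquad k_2=1-k_1,\qquad s(v)=\left(\frac{v(x_j)}{u(x_j)}-1,\ \frac{v(y)}p-1\right).$$
The range of $s$ is a neighborhood of $0$. For $\kappa\in(0,1)$, consider the stopping problem
$$Tv=\min\{w,\ u[1+\kappa k_1s_1(v)+\kappa k_2s_2(v)]\}.$$
For small $s$, the value $Tv(x_i)$ is $u(x_i)(1+\kappa s_1)$ if $\alpha_i>0$, and $u(x_i)(1+\kappa s_2)$ otherwise. Thus $s\circ\hat T=G\circ s$, where $G(0)=0$ and the Jacobian at $0$ is
$$\kappa\begin{pmatrix}0&1\\P&-N\end{pmatrix}.$$
The polynomial $\mu^2+N\mu-P$ is negative at $\mu=-1$, so it has distinct real roots, one of them below $-1$. For $\kappa$ near one, lemma 1 gives $\rho(\hat T)>1$, a contradiction. $\square$

**Example (The constant 2 is attained).** Let $X=\{1,2\}$, $|Z|=1$, and $w=1$. For $f\gg0$, let $Af$ be the constant function $\min\{1,f(1)/f(2)\}$. Then $L_0(A)=2$. After one iteration of $\hat T$, the iterate is a constant $c\in[m,1]$. By lemma 2, each $\log Tc(i)$ is a nondecreasing, $\gamma$-Lipschitz function of $\log c$. The difference of two such functions is again $\gamma$-Lipschitz, so $\hat T$ is geometrically stable for every program. The hypothesis preceding theorem 1(b) therefore cannot simply be deleted.

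We next evaluate the criterion for schemes that do not depend on the units in which values are measured.

**Definition (Equivariant Scheme).** A map $Q:bcX\to bcX$ is *equivariant* if $Q(tf+c)=tQf+c$ for all constants $t>0$ and $c\in\mathbb R$. Its *Lebesgue constant* is
$$\Lambda=\sup_{f\ne g}\frac{\|Qf-Qg\|}{\|f-g\|}\in[1,\infty].$$

Every linear scheme that reproduces constants is equivariant, and $\Lambda$ is then its usual Lebesgue constant. Akima interpolation and monotone cubic interpolation are nonlinear examples.

**Theorem 3.** *In the original coordinates, let $w_1,w_2$ be constants and let $\bar\gamma=1-\epsilon/(w_2-w_1)$. Let $A$ consist of an equivariant scheme $Q$ followed by truncation to $[w_1,w_2-\epsilon]$ in the maximization case, or to $[w_1+\epsilon,w_2]$ in the minimization case.*

*(a) If $|Z|\ge2$, then $\hat T$ is geometrically stable for every program in $\mathcal P_\epsilon$ if and only if $\bar\gamma\Lambda\le1$. In that case the worst-case rate is $\bar\gamma\Lambda$.*

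*(b) If $|Z|=1$, the condition $\bar\gamma\Lambda\le1$ is sufficient, and $\bar\gamma(\Lambda+1)/2\le1$ is necessary.*

*(c) If $\epsilon=0$ and $Z$ is arbitrary, $\hat T$ is geometrically stable for every program if and only if $Q$ is isotone.*

*Proof.* Normalization replaces $Q$ by itself or by $f\mapsto-Q(-f)$, which is equivariant with the same $\Lambda$. After rescaling we may take $w=1$, so that $\bar\gamma=1-\epsilon$. Then $Bf=\epsilon+[Qf]$, where brackets denote truncation to $[0,\bar\gamma]$.

Step 1: for $k\ge0$,
$$Q(f-k)\le Qf+\tfrac12(\Lambda-1)\|k\|.\tag{1}$$

Let $c=\|k\|/2$. Then $Q(f-k)=Q(f-k+c)-c$ and $\|k-c\|\le c$, which gives (1).

Step 2: if $\bar\gamma\Lambda\le1$, then $L_\epsilon(A)\le\bar\gamma\Lambda$.

Let $f,g\in\mathcal U$ and $t=e^{d(f,g)}-1$. Since $|g-f|\le tf$ and $f\le\bar\gamma$, the function $k=(1+t)f-g$ lies between $0$ and $2t\bar\gamma$. By (1),
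$$Qg\le(1+t)Qf+t(\Lambda-1)\bar\gamma.$$
The same inequality holds with $[Qg]$ and $[Qf]$ in place of $Qg$ and $Qf$. Where $Qf>\bar\gamma$, this follows from $[Qg]\le[Qf]$. Elsewhere $Qf\le[Qf]$, and the new right side is nonnegative.

Next, $\epsilon=1-\bar\gamma$ gives the identity
$$\bar\gamma\Lambda\big(\epsilon+[Qf]\big)-\big([Qf]+(\Lambda-1)\bar\gamma\big)=(1-\bar\gamma\Lambda)\big(\bar\gamma-[Qf]\big),$$
whose right side is nonnegative. Hence
$$Bg\le Bf+t\big([Qf]+(\Lambda-1)\bar\gamma\big)\le(1+t\bar\gamma\Lambda)Bf.$$
By symmetry, $d(Bf,Bg)\le\bar\gamma\Lambda(e^{d(f,g)}-1)$. Apply this bound to consecutive terms of the chain $f^{1-i/n}g^{i/n}$, $0\le i\le n$, which lies in $\mathcal U$. Summing and letting $n\to\infty$ gives $d(Bf,Bg)\le\bar\gamma\Lambda\,d(f,g)$.

Step 3: $L_\epsilon(A)\ge\bar\gamma\Lambda$.

Fix $0<\ell<\Lambda$. Choose $f,g\in bcX$ and $y$ with $\|g-f\|=1$ and $Qg(y)-Qf(y)>\ell$. Let $c$ exceed the norms of $f,g,Qf,Qg$, and put
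$$f_t=\bar\gamma+t(f-c),\qquad g_t=\bar\gamma+t(g-c).$$
For small $t>0$ these functions belong to $\mathcal U$ and truncation is inactive. Thus $Bf_t=1+t(Qf-c)$, and similarly for $g_t$. Therefore
$$\lim_{t\downarrow0}\frac{\log Bg_t(y)-\log Bf_t(y)}{d(f_t,g_t)}=\bar\gamma\,\frac{Qg(y)-Qf(y)}{\|g-f\|}.\tag{2}$$
The limit exceeds $\bar\gamma\ell$, which proves the claim. Steps 2 and 3 and theorem 1 give (a) and the sufficiency in (b).

Step 4: necessity in (b).

Repeat step 3 with $g+1$ in place of $g$. The pair is now ordered and its distance is at most $2$, so the limit in (2) exceeds $\bar\gamma(\ell+1)/2$. If $\bar\gamma(\Lambda+1)/2>1$, we can choose $\ell$ to make this number greater than one. Lemma 3(ii) then gives two fixed points.

Step 5: part (c).

For $\epsilon=0$, all the conditions above reduce to $\Lambda=1$. This is equivalent to isotonicity, as observed by Crandall and Tartar (1980). One direction is (1). The other follows by applying $Q$ to $g\le f+\|g-f\|$. $\square$

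**Remark.** *Sufficiency does not follow from multiplying supremum-norm Lipschitz constants. With $w=1$ and $\epsilon>0$, the operators $Tv=\min\{1,m+bv(y)\}$ in $\mathcal P_\epsilon$ can have Lipschitz constants arbitrarily close to $\bar\gamma/\epsilon$ on functions with values in $[\epsilon,1]$. Nevertheless, the threshold is the one that a contraction with factor $\bar\gamma$ would give.*

## 5 Comparison of Approximation Techniques

### 5.1 Non-isotone schemes with Epstein–Zin preferences

The failures in section 4 occur in stopping problems with state-dependent discounting. They also occur with Epstein–Zin preferences and a constant discount factor $\beta$. In the transformed coordinates of Ren and Stachurski (2018, section 3.2), consider the two-regime operator
$$Tv(x,z)=\Big\{r(x)+\beta\big[\pi(x)v(y,z)+(1-\pi(x))v(y,\bar z)\big]^{1/\theta}\Big\}^{\theta}.\tag{3}$$
Here $\pi(x)$ is the probability of remaining in the current regime, and $\theta$ is determined by risk aversion and the elasticity of intertemporal substitution.

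**Proposition 1.** *Let $Q$ be equivariant, $\theta\ne0$, and $\beta\in(0,1)$ with $\beta\Lambda>1$. There are $y\in X$, a continuous $\pi:X\to[0,1]$, and $r\gg0$ in $bcX$ such that $Q\circ T$ has two distinct positive fixed points, where $T$ is given by (3).*

*Proof.* Choose $f_0,g_0$ and $y$ with $\beta(Qg_0(y)-Qf_0(y))>\|g_0-f_0\|$. Let $f=1+tf_0$, $g=1+tg_0$, $p=Qf(y)$, $q=Qg(y)$, and $\Phi(s)=s^{1/\theta}$. Since $\Phi'(1)\neq0$, for small $t>0$ we have
$$\|\Phi(g)-\Phi(f)\|<\beta|\Phi(q)-\Phi(p)|.$$
The function $E(\pi)=\Phi(\pi q+(1-\pi)p)-\Phi(\pi p+(1-\pi)q)$ is continuous and strictly monotone on $[0,1]$, with endpoint values $\pm(\Phi(q)-\Phi(p))$. Hence there is a continuous $\pi:X\to[0,1]$ with $\beta E(\pi)=\Phi(g)-\Phi(f)$.

Set $r=\Phi(f)-\beta\Phi(\pi p+(1-\pi)q)$. As $t\downarrow0$, $r\to1-\beta$ uniformly, so $r\gg0$ for small $t$. By construction, $T(Qf,Qg)=(f,g)$ and $T(Qg,Qf)=(g,f)$. $\square$

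**Example (Chebyshev polynomials).** The truncated Chebyshev expansion $C_n$ has the classical Lebesgue constant
$$\Lambda_n=\frac1\pi\int_0^\pi\left|\frac{\sin((n+\frac12)t)}{\sin(t/2)}\right|dt\sim\frac4{\pi^2}\log n$$
(see Rivlin, 1990). For $n\ge1$ the kernel has mean one and changes sign, so $\Lambda_n>1$. Thus no $C_n$ with $n\ge1$ is isotone, as Batista conjectured. Theorem 3(a) gives the exact margin that the truncated scheme needs. Proposition 1 shows that, for any fixed preference parameters, every sufficiently high degree fails on some model of the form (3).

### 5.2 Shape-preserving interpolation

Judd and Solnick (1994) and Cai and Judd (2013) recommend shape-preserving approximation as a way to stabilize value function iteration. One might hope that such schemes are geometrically stable at least when the Bellman operator itself preserves shape. To test this, let $X=[0,1]$, with one regime, and consider in the original coordinates
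$$Tv(x)=\max\{0,\ x-c+\beta v(y)\}.\tag{4}$$
A firm with revenue $x$ and operating cost $c\in[0,1]$ either exits or continues, in which case its next revenue is $y$. This is a convex program with $w_1=-1/(1-\beta)$ and $w_2=2/(1-\beta)$. The operator $T$ is a $\beta$-contraction, and $Tv$ is nondecreasing and convex for every $v$.

**Theorem 4.** *Let $Q$ interpolate at nodes $0=x_0<x_1<\dots<x_n=1$, where $n\ge2$. Suppose that $Q$ reproduces affine functions, and that $Qf$ is nondecreasing and differentiable whenever $f$ is nondecreasing and convex. Then there are $y\in X$ and $\Delta>0$ with the following property. For every $\beta\in[x_1/(x_1+\Delta),1)$, there is a cost $c\in(0,1)$ for which the value function $v^*$ of (4) is affine and $Q\circ T$ has two fixed points, $v^*$ and $\tilde v$, with*
$$v^*(1)-\tilde v(1)=\frac{\beta\Delta}{1-\beta}.$$

*Proof.* Step 1: the interpolant of a kink lies below it somewhere.

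Let $u(x)=(x-x_1)^+$ and $\tilde v=Qu$. The function $\tilde v$ is nondecreasing and vanishes at $0$ and $x_1$, so it vanishes on $[0,x_1]$. Differentiability gives $\tilde v'(x_1)=0$. Hence there is $y\in(x_1,1)$ with
$$\Delta:=y-x_1-\tilde v(y)>0.$$
Any such $y$ will do.

Step 2: $\tilde v$ is a fixed point.

Let $c=x_1+\beta\tilde v(y)$, which lies in $[x_1,y)$. Then $T\tilde v=u$, so $QT\tilde v=\tilde v$.

Step 3: $v^*$ is another fixed point.

Let
$$K=\frac{\beta y-c}{1-\beta}=\frac{\beta(x_1+\Delta)-x_1}{1-\beta}\ge0.$$
The function $x\mapsto x+K$ is fixed by $T$, so it equals $v^*$. It is affine, so it is also fixed by $Q\circ T$. Finally, $v^*(1)-\tilde v(1)=K+x_1=\beta\Delta/(1-\beta)$. $\square$

Both fixed points lie between $w_1$ and $w_2$, so truncation to these bounds does not remove either one. The theorem also applies to schemes that preserve convexity in addition to monotonicity.

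**Example (Monotone cubic interpolation).** Take a uniform grid with mesh $h=1/n$, $n\ge3$, and the cubic Hermite scheme of Fritsch and Butland (1984). Its slope at an interior node is the harmonic mean of the adjacent secant slopes when both are positive, and zero when either vanishes. Let $y=x_1+h/3$, and for $s\in[0,1]$ let $u_s(x)=(x-x_2+sh)^+$. The slopes of $Qu_s$ at $x_1$ and $x_2$ are $0$ and $2s/(1+s)$, so
$$Qu_s(y)=h\,\phi(s),\qquad\phi(s)=\frac1{27}\Big(7s-\frac{4s}{1+s}\Big).$$
Since $u=u_1$ and $\phi(1)=5/27$, we get $\Delta=4h/27$. The construction in theorem 4 therefore works for every $\beta\in[27/31,1)$, whatever the mesh. This range includes the value $0.95$ used in Batista's comparison of schemes.

The spurious solution is the one reached from the initial guess zero. Indeed, $T0=u_{s_0}$ with $s_0=1-\beta\phi(1)$, and $TQu_s=u_{s'}$ with $1-s'=\beta(\phi(1)-\phi(s))$. Since $0<\phi'\le2/9$ on $[0,1]$, the values at the nodes converge geometrically to those of $\tilde v$. Monitoring changes at the nodes would thus report rapid convergence to a function whose error is at least $4\beta h/(27(1-\beta))$, although the scheme represents $v^*$ exactly.

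## 6 Conclusion

With two or more regimes, or with an isotone approximation operator, one modulus determines whether fitted value function iteration is stable for all convex or concave programs above a given margin, and how slowly it can converge. For equivariant schemes truncated to constant bounds, stability in every program is equivalent to isotonicity, and shape preservation is no substitute for it.

Two questions remain open for a single regime. The first is to characterize the stable operators that are not isotone, homogeneous, or interpolating. The second is to close the gap in theorem 3(b) when $\epsilon>0$.
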